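\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distance Majorization in Non-Euclidean Norms\\ and Its Exact Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many convex programs involve sets that are easy to handle one at a time and hard to handle together. In Euclidean distance, $N$ projections suffice to come within $O(1/N)$ of two intersecting sets, whatever the dimension. Chi, Zhou, and Lange asked whether fast majorization algorithms exist for other distances. We give an answer for every norm. For deterministic algorithms that minimize convex surrogates over one set at a time, a dimension-free $O(1/N)$ rate is attainable if and only if martingale differences are unconditional (UMD) in the norm. If a step may also solve a monotone variational inequality over one set, then the optimal error is asymptotic to $\beta/N$, where $\beta$ is exactly the UMD constant. For the $\ell_p$ norms, an explicit algorithm with separable convex surrogates attains the optimal constant $\max\{p-1,1/(p-1)\}$. A variant that uses only Kullback--Leibler projections on the simplex in $\Real^n$ has $\ell_1$ error of order $(\ln n)/N$, and this order is also optimal.
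\end{abstract}

\section{Introduction}

A recurring task in statistics and optimization is to solve
\begin{equation}\label{eq:problem}
\min_{x\in C_1\cap\cdots\cap C_m}\ \ell(x)
\end{equation}
for a convex loss $\ell$ and closed convex sets $C_i$ while working with only one set at a time. The distance majorization algorithm of Chi, Zhou, and Lange \cite{CZL} penalizes the squared distances to the sets and applies the majorization-minimization (MM) principle. Its Euclidean theory is now well developed \cite{KZL,LPZL}. The same device applies to Bregman divergences and to $\ell_1$ distances \cite{CZL,XCYL}, and the discussion in \cite{CZL} asks whether fast algorithms can be found for such non-Euclidean distances.

The difficulty is already present for two sets with a common point in the unit ball. The goal is then to make
\begin{equation}\label{eq:error}
\dist(\hat x,C_1)+\dist(\hat x,C_2)
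\end{equation}
small. In the Euclidean norm, $N$ projections achieve $O(1/N)$. Transferring this bound to the $\ell_p$ norm on $\Real^n$ costs a factor $n^{|1/2-1/p|}$. Optimal gradient methods \cite{GN,NN} applied to powers of the $\ell_p$ distances avoid the dimension, but they pay a factor $N^{|1/2-1/p|}$ instead. It is not evident whether either loss is necessary, or which property of a norm decides the matter.

We show that the deciding property comes from probability theory. Let $\beta$ be the largest factor by which changing the signs of the increments of a martingale can increase its norm. Let $e_N$ be the best dimension-free bound on (\ref{eq:error}) after $N$ steps, where each step solves a monotone variational inequality over one set. Precise definitions follow. Our main result, Theorem~\ref{thm:main}, is the identity
\[
\lim_{N\to\infty}Ne_N=\beta .
\]
If every step must minimize a convex surrogate over one set, then the best constant lies between $\beta$ and $35\beta^2$. For the $\ell_p$ norms it equals $\beta$, and the surrogates are explicit and separate the coordinates. The upper bounds extend to problem (\ref{eq:problem}) and to sums of distances to disjoint sets. They require neither smoothness nor a constraint qualification.

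We begin by deriving the algorithm and relating it to earlier methods. We then work through four examples: (a) $\ell_p$ distances, (b) minimization over an intersection, (c) the fire station problem of \cite{CZL}, and (d) information projections. The proofs of the upper and lower bounds come next, and a closing discussion records what remains open.

\section{The MM Principle and Zigzag Majorization}

Let $X\ne\{0\}$ be a finite-dimensional real normed space with dual $X^*$. Fix $1<p<\infty$, and put $q=p/(p-1)$ and $p^*=\max\{p,q\}$. We equip $X^d$ with the norm and pairing
\[
\|x\|=\Big(\frac1d\sum_{i=1}^d\|x(i)\|^p\Big)^{1/p},\qquad
\ip ux=\frac1d\sum_{i=1}^d\ip{u(i)}{x(i)} .
\]
A bound is \emph{dimension-free} if it holds on $X^d$ for all $d$. The choice $X=\Real$ gives the $\ell_p$ spaces.

We must first say what an algorithm may do in one step. A \emph{call} to a closed proper convex function $f$ submits an operator $A$ and receives a pair $(y,\nu)$ with
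\[
\nu\in\partial f(y),\qquad -\nu\in A(y).
\]
In a \emph{surrogate call}, $A=\partial g$ for a finite convex function $g$, so that $y$ minimizes $f+g$. In a \emph{monotone call}, $A$ is any continuous monotone map. A call to a set means a call to its indicator function. Both kinds of call have answers on a nonempty compact convex set, the second by Brouwer's theorem. Nearest points in any norm, weighted projections, and Bregman projections all arise from minimizing surrogates.

Let $\epsilon_1,\epsilon_2,\ldots$ be independent fair signs. A \emph{dyadic martingale} has the form $Z_k=Z_0+\sum_{l\le k}\epsilon_la_l$, where $Z_0\in X$ is constant and $a_l\in X$ is a function of $\epsilon_1,\ldots,\epsilon_{l-1}$. The \emph{UMD constant} $\beta=\beta_p(X)$ is the least number such that
\begin{equation}\label{eq:umd}
\Big\|\sum_k\sigma_k\epsilon_ka_k\Big\|_{L^p}\le\beta\,\Big\|\sum_k\epsilon_ka_k\Big\|_{L^p}
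\end{equation}
for all finite sums with $\sigma_k=(-1)^k$. The inequality then holds whenever $\sigma_k=\pm1$ is a function of $\epsilon_1,\ldots,\epsilon_{k-1}$. To see this, allot two consecutive fresh signs to each increment and use the one whose position has the required parity.

This $\beta$ is the usual UMD constant \cite[Chapter 4]{HNVW}. It is finite, it is at least 1, and summing over blocks shows that $\beta_p(X^d)=\beta_p(X)$. Burkholder \cite{B84} proved that
\begin{equation}\label{eq:sharp}
\beta_p(\Real)=p^*-1 .
\end{equation}

By a \emph{potential with constant $K$} we mean a continuously differentiable function $U$ on $X\times X$, with $U(-x,-s)=U(x,s)$ and $U(0,0)=0$, such that
\begin{itemize}
\item[(P1)] $U(x,s)$ is convex in $s$,
\item[(P2)] $U$ is concave along every line with direction $(h,h)$ or $(h,-h)$,
\item[(P3)] $U(x,s)\ge\|s\|^p-K^p$ whenever $\|x\|\le1$.
\end{itemize}
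Property (P2) is known as zigzag concavity. We will see that a potential exists for every $K>\beta$.

Now let $f_1$ and $f_2$ be closed proper convex functions, and let $N\ge2$. Write $f_{(j)}$ for $f_1$ when $j$ is odd and for $f_2$ when $j$ is even. Put
\[
c_0=c_N=0,\qquad c_j=(-1)^{j+1}\quad(0<j<N),\qquad \lambda_j=|c_j-c_{j-1}| .
\]
The weights $\lambda_j$ are $1,2,\ldots,2,1$, and those of each parity sum to $N-1$. Step $j$ produces a point $y_j$ from a call to $f_{(j)}$. We record
\[
t_j=\sum_{i\le j}(c_i-c_{i-1})y_i,\qquad
\bar y_1=\sum_{j\text{ odd}}\frac{\lambda_jy_j}{N-1},\qquad
\bar y_2=\sum_{j\text{ even}}\frac{\lambda_jy_j}{N-1}.
\]
Since $t_N=(N-1)(\bar y_1-\bar y_2)$, the two averages will be close if we can keep $t_N$ bounded.

To this end, consider the functions $V_j(x)=U(x,t_j-c_jx)$. Each is concave and is therefore majorized by its tangent planes. Moreover, $V_j$ and $V_{j-1}$ agree at $y_j$. Algorithm~\ref{alg} chooses $y_j$ so that the slopes of successive tangent planes differ by a multiple of a subgradient of $f_{(j)}$.

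\begin{algorithm}[ht]
\caption{Zigzag Majorization}\label{alg}
\begin{algorithmic}[1]
\State Given a potential $U$ with constant $K$, set $\tau=pK^{p-1}$, $t_0=0$, and $w_0=0$.
\For{$j=1,\ldots,N$}
\State Define $F_j(y)=-[\nabla_xU-c_j\nabla_sU](y,\ t_{j-1}-c_{j-1}y)$.
\State Find $y_j$ with $w_{j-1}-F_j(y_j)\in\tau\lambda_j\,\partial f_{(j)}(y_j)$.
\State $w_j\gets F_j(y_j)$ and $t_j\gets t_{j-1}+(c_j-c_{j-1})y_j$.
\EndFor
\State Return $\bar y_1$ and $\bar y_2$.
\end{algorithmic}
\end{algorithm}

The maps $F_j$ are monotone, so line 4 is a single call. Given a penalty constant $\mu>0$ and a radius $R>0$, we run the algorithm on $f_i(Rx)/(\mu R)$ and multiply its output by $R$. The resulting guarantee is
\begin{equation}\label{eq:guarantee}
f_1(\bar y_1)+f_2(\bar y_2)+\mu\|\bar y_1-\bar y_2\|
\le f_1(x)+f_2(x)+\frac{K\mu R}{N-1}\qquad\text{for all }\|x\|\le R .
\end{equation}

\subsection{Splitting Methods and Martingales}

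In Euclidean space one can take $p=2$ and $U(x,s)=\|s\|^2-\|x\|^2$. With $z_j=c_jt_j$, the interior steps become $y_j=\operatorname{prox}_{f_{(j)}}(z_{j-1})$ and $z_j=2y_j-z_{j-1}$. This is Peaceman--Rachford splitting \cite{LM}, and $O(1/N)$ bounds for averaged Euclidean splitting are classical \cite{HY}. The Bregman alternating direction method of Wang and Banerjee \cite{WB} changes the primal steps but retains a Euclidean multiplier update.

The closest algorithmic precedent is Sherman's area convexity \cite{Sh}. It gives a $1/N$ rate, up to logarithms, for bilinear problems that pair $\ell_1$ with $\ell_\infty$. It has been applied to optimal transport \cite{JST} and extended to matrices \cite{JT}. Our Proposition~\ref{prop:surrogate} follows Sherman's pattern of argument and shows that a function of the required kind exists for every UMD norm. Up to logarithms, the entropic upper bound in Proposition~\ref{prop:entropy} is also within reach of his method.

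Zigzag concave functions and their equivalence with the UMD property are due to Burkholder \cite{B81,B91}. Foster, Rakhlin, and Sridharan \cite{FRS} used these functions as potentials in online learning, where they tied the UMD property to adaptive regret bounds. Kalton, Konyagin, and Vesel\'y \cite{KKV} related UMD operators to quadratic forms that are differences of convex functions. The rate of mirror descent is governed by a different invariant, martingale type \cite{SST}. To our knowledge, the UMD constant has not previously been connected with the complexity of projection or splitting methods.

\section{Examples of Zigzag Majorization}

\subsection*{Distances in $\ell_p$}

Put $\beta=p^*-1$ and $\alpha=p(1-1/p^*)^{p-1}$. For real $x$ and $s$, Burkholder's function \cite{B91} is
\begin{equation}\label{eq:burk}
U_p(x,s)=
\begin{cases}
\alpha(|s|-\beta|x|)(|x|+|s|)^{p-1}&\text{if }(p-2)(|s|-\beta|x|)>0,\\
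|s|^p-\beta^p|x|^p&\text{otherwise.}
\end{cases}
\end{equation}
Summing $U_p$ over the coordinates, with the same weights as in the norm, gives a potential with constant $K=p^*-1$. Each coordinate of $F_j(y)$ is then a nondecreasing function of the same coordinate of $y$. Hence $F_j$ is the gradient of a separable convex function, and line 4 is a surrogate call. The Appendix checks the properties of $U_p$ and shows that this call always has an answer.

Separable surrogates are convenient for many of the usual sets. A rectangle requires only scalar equations. A hyperplane, a halfspace, or the simplex requires a search for one multiplier. The isotone cone is handled by pooling adjacent violators \cite{BCU}.

\subsection*{Minimization over an Intersection}

To treat problem (\ref{eq:problem}), we work in $X^m$. Let $f_1$ be the indicator of $C_1\times\cdots\times C_m$. Let $f_2(x,\ldots,x)=\ell(x)$, with $f_2=\infty$ off the diagonal. The potential can be taken to be an average over the blocks. An odd step then visits the $m$ sets independently, and an even step involves only the loss. This is the same division of labor as in distance majorization. If $\bar y_2=(\hat x,\ldots,\hat x)$, then (\ref{eq:guarantee}) gives
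\[
\ell(\hat x)+\frac\mu m\sum_{i=1}^m\dist(\hat x,C_i)\le\ell(x)+\frac{K\mu R}{N-1}
\]
for every feasible $x$ with $\|x\|\le R$.

The same bound covers matrix problems. The Schatten $p$-norm has UMD constant $O(p^*)$ in all dimensions \cite{Ra}. Taking $p^*$ of order $\ln n$ handles the nuclear and spectral norms on $n\times n$ matrices. The cost is a factor $O(\ln n)$ with monotone calls and, by Proposition~\ref{prop:surrogate}, a factor $O(\ln^2n)$ with surrogate calls.

\subsection*{The Fire Station Problem}

Here the sets need not meet, and we minimize $H(x)=m^{-1}\sum_i\dist(x,C_i)$ for the $\ell_1$ distance on $\Real^n$. Keep $f_1$ as above, and put
\[
f_2(y)=\min_x\frac1m\sum_{i=1}^m\|x-y(i)\|_1 .
\]
Assume $n\ge8$, and give each block the $\ell_p$ norm with $q=\ln n$. Then $\|x\|_p\le\|x\|_1\le e\|x\|_p$, so $f_2$ has Lipschitz constant $e$. Run the algorithm with $\mu=e$, and let $\hat x$ be a coordinatewise median of the blocks of $\bar y_1$. By (\ref{eq:guarantee}),
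\[
H(\hat x)\le f_2(\bar y_1)\le\min H+\frac{eR\ln n}{N-1},
\]
where $R$ bounds the $\ell_1$ norms of the points of the $C_i$ nearest to an optimal site. The case $m=2$ computes the distance between two sets. The choice $p=\ln n$ gives the same bound for $\ell_\infty$ distances.

The algorithm of \cite{CZL} uses $\ell_1$ nearest points instead, and for general sets these carry too little information. In $\Real^n\times\Real$ take $C_1=\{(x,t):t\ge a^tx\}$ with $\|a\|_\infty=1/2$, and take $C_2=\{(x,t):t\le-1/3\}$. The sets share a point of norm 1. The nearest point of $C_1$ to $(x,t)$ is $(x,\max\{t,a^tx\})$. Suppose a deterministic algorithm sees only $N<n-1$ nearest points. We can answer as though $a=0$ and afterwards choose $a$ orthogonal to the $x$ parts of its queries and its output. Its error (\ref{eq:error}) is then at least $1/3$. Thus no acceleration scheme based on these nearest points alone has a dimension-free rate.

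\subsection*{Information Projections}

Let $C_1$ and $C_2$ be intersecting closed convex subsets of the probability simplex in $\Real^n$, each containing a strictly positive vector. Write
\[
D(x\mid y)=\sum_i\Big[x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big],\qquad
P_C(y)=\arg\min_{x\in C}D(x\mid y).
\]
For alternating projections from the uniform vector, Csisz\'ar's Pythagorean inequality \cite{Cs} and Pinsker's inequality guarantee an $\ell_1$ error of order $\sqrt{(\ln n)/N}$.

A lagged form of Algorithm~\ref{alg} does better with the same projections. Start from the uniform vector $y_0$ with $s_0=0$ and $\gamma_0=\mathbf 1$. With all arithmetic done coordinatewise, iterate
\begin{equation}\label{eq:entropy}
\begin{split}
\gamma_j&=\frac{y_{j-1}-c_js_{j-1}}{\sqrt{y_{j-1}^2+s_{j-1}^2}},\\
y_j&=P_{C_{(j)}}\big[y_{j-1}\,e^{(\gamma_j-\gamma_{j-1})/28}\big],\\
s_j&=s_{j-1}-c_{j-1}(y_j-y_{j-1}).
\end{split}
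\end{equation}
A step costs one projection and $O(n)$ further operations. Proposition~\ref{prop:entropy} shows that the error is at most $(2+28\ln n)/(N-1)$ and that this order cannot be improved.

\section{Convergence Analysis}

Consider deterministic algorithms on $X^d$ that make $N$ calls of either kind to two sets, in any adaptive order, and then output a point $\hat x$. The error of an algorithm is the supremum of (\ref{eq:error}) over all valid answers and all compact convex sets with a common point in the unit ball. Let $e_N$ be the supremum over $d$ of the infimum of this error over algorithms. Define $e_N^{\rm s}$ in the same way for algorithms restricted to surrogate calls.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$, $\beta=\beta_p(X)$, and $N\ge2$.
\begin{itemize}
\item[(a)] We have $e_N\le\beta/(N-1)$ and $\lim_{N\to\infty}Ne_N=\beta$.
\item[(b)] We have $e_N\le e_N^{\rm s}\le35\beta^2/(N-1)$.
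\item[(c)] For the $\ell_p$ norms, $e_N^{\rm s}\le(p^*-1)/(N-1)$ and $\lim_{N\to\infty}Ne_N^{\rm s}=p^*-1$.
\end{itemize}
Consequently, a family of normed spaces satisfies $e_N^{\rm s}\le C/N$ with a common constant $C$ if and only if its UMD constants are bounded.
\end{theorem}

We prove the upper bounds first. By scaling, we may assume $\mu=R=1$. By Jensen's inequality, (\ref{eq:guarantee}) then follows from
\begin{equation}\label{eq:target}
\|t_N\|\le K+\sum_{j=1}^N\lambda_j\big[f_{(j)}(x)-f_{(j)}(y_j)\big]\qquad\text{for all }\|x\|\le1 .
\end{equation}

\begin{proposition}\label{prop:upper}
For any potential with constant $K$, the maps $F_j$ are monotone, and every run of Algorithm~\ref{alg} satisfies (\ref{eq:target}).
\end{proposition}

\begin{proof}
Suppose first that $U$ is smooth. Fix $h\in X$, and let $U_{xx}$, $U_{xs}$, and $U_{ss}$ denote the second derivatives in the directions $(h,0)$ and $(0,h)$. Properties (P1) and (P2) say that
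\[
U_{ss}\ge0,\qquad U_{xx}+2|U_{xs}|+U_{ss}\le0 .
\]
Hence $U_{xx}-(c+c')U_{xs}+cc'U_{ss}\le0$ whenever $|c|,|c'|\le1$. The choice $c=c'=c_j$ shows that $V_j$ is concave. The choice $(c,c')=(c_{j-1},c_j)$ shows that $F_j$ is monotone. Both conclusions extend to continuously differentiable $U$ by mollification, which preserves (P1) and (P2).

Because $t_j-c_jy_j=t_{j-1}-c_{j-1}y_j$, we have $V_j(y_j)=V_{j-1}(y_j)$ and $\nabla V_j(y_j)=-w_j$. The tangent plane
\[
L_j(x)=V_j(y_j)-\ip{w_j}{x-y_j}
\]
therefore majorizes $V_j$. The function $L_0=0$ majorizes $V_0$, since $V_0$ is even, concave, and zero at the origin. For $j\ge1$,
\begin{align*}
L_j(x)-L_{j-1}(x)&=\big[V_{j-1}(y_j)-L_{j-1}(y_j)\big]+\ip{w_{j-1}-w_j}{x-y_j}\\
&\le\tau\lambda_j\big[f_{(j)}(x)-f_{(j)}(y_j)\big].
\end{align*}
If $\|x\|\le1$, then $c_N=0$, property (P3), and convexity of the $p$th power give
\[
L_N(x)\ge U(x,t_N)\ge\|t_N\|^p-K^p\ge\tau(\|t_N\|-K).
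\]
Summing over $j$ proves (\ref{eq:target}).
\end{proof}

The next proposition is a smoothed version of Burkholder's construction \cite{B91}.

\begin{proposition}\label{prop:potential}
For every $K>\beta$ and every $d$, there is a potential on $X^d$ with constant $K$ that is an average over the blocks and for which line 4 always has a solution.
\end{proposition}

\begin{proof}
On $X\times X$ define
\[
U_0(x,s)=\sup\ \E\Big[\big\|s+\textstyle\sum_k\sigma_k\epsilon_ka_k\big\|^p-\beta^p\big\|x+\sum_k\epsilon_ka_k\big\|^p\Big],
\]
where the supremum runs over finite sums in which $a_k$ and $\sigma_k=\pm1$ depend on the earlier signs. This function is even, lower semicontinuous, and convex in $s$. It is at least $\|s\|^p-\beta^p\|x\|^p$, and $U_0(0,0)=0$ by (\ref{eq:umd}). Placing one extra step in front of two competing sums shows that $U_0$ is midpoint concave in the directions $(h,\pm h)$.

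In particular, $U_0(h,h)\le0$ for all $h$. Taking $h=(x+s)/2$ gives $U_0(x,s)+U_0(s,x)\le0$, and therefore $U_0(x,s)\le\beta^p\|s\|^p$. Thus $U_0$ is finite and locally bounded.

Let $U_\delta$ be its convolution with a smooth even probability density supported where $\|x\|,\|s\|\le\delta$. With $|\cdot|$ a Euclidean norm, put
\[
U(x,s)=U_\delta(x,s)-U_\delta(0,0)-\delta|x|^2 .
\]
This function is smooth and even and satisfies (P1) and (P2). By Jensen's inequality,
\[
U(x,s)\ge\|s\|^p-\beta^p(\|x\|+\delta)^p-\beta^p\delta^p-\delta|x|^2 .
\]
Its average over the blocks of $X^d$ thus satisfies (P3) when $\delta$ is small. The quadratic term makes the continuous map $F_j$ strongly monotone. The operator $F_j+\tau\lambda_j\partial f_{(j)}$ is then maximal monotone and strongly monotone, and hence surjective \cite{BC}.
\end{proof}

For a general norm, $F_j$ need not be a gradient. A second construction uses only surrogate calls.

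\begin{proposition}\label{prop:surrogate}
There is an algorithm that makes $N$ surrogate calls and satisfies (\ref{eq:target}) with $K=35\beta^2$.
\end{proposition}

\begin{proof}
For $\xi=(u,x)\in X^*\times X$, put $\Phi(\xi)=\beta^2(\|u\|_*^q/q+\|x\|^p/p)$. We first find a convex function $\rho$ with $0\le\rho\le\Phi$ such that
\begin{equation}\label{eq:four}
\frac14\sum_{\pm,\pm}\rho(\xi\pm h\pm h')-\rho(\xi)\ge|\ip a{b'}|
\qquad\text{for all }h=(a,b),\ h'=(a',b').
\end{equation}
Take two independent sequences of fair signs, and define
\[
\rho(\xi)=\inf\ \E\Big[\Phi\big(\xi+\textstyle\sum_k(\epsilon_kh_k+\epsilon_k'h_k')\big)-\sum_k\ip{a_k}{b_k'}\Big].
\]
The infimum runs over finite sums in which $h_k=(a_k,b_k)$ and $h_k'=(a_k',b_k')$ depend on the signs with index below $k$. Clearly $\rho$ is even and $\rho\le\Phi$.

To evaluate $\rho(0)$, let $(u,x)=\sum_k(\epsilon_kh_k+\epsilon_k'h_k')$. Orthogonality of the signs gives
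\[
\E\sum_k\ip{a_k}{b_k'}=\E\Big\langle u,\sum_k\epsilon_kb_k'\Big\rangle .
\]
Two applications of (\ref{eq:umd}) give
\[
\Big\|\sum_k\epsilon_kb_k'\Big\|_{L^p}\le\beta\Big\|\sum_k\epsilon_k'b_k'\Big\|_{L^p}\le\beta^2\|x\|_{L^p}.
\]
For the first inequality, reveal $\sigma_k=\epsilon_k\epsilon_k'$ before $\epsilon_k'$. For the second, note that the middle sum is the average of $x$ and a sign transform of $x$. The inequalities of H\"older and Young now show that $\rho(0)=0$.

Placing one extra step in front of four competing sums gives
\[
\rho(\xi)\le\frac14\sum_{\pm,\pm}\rho(\xi\pm h\pm h')-\ip a{b'} .
\]
The case $\xi=h'=0$ shows that $\rho\ge0$. Replacing $h$ by $-h$ yields (\ref{eq:four}). The case $h=h'$ of (\ref{eq:four}) shows that $2\rho(u,x)+c\ip ux$ is midpoint convex for $|c|\le1$. Being locally bounded, it is convex.

We now describe the algorithm. With $\sigma_j=(-1)^{j+1}$ and $\nu_j\in\partial f_{(j)}(y_j)$, it maintains
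\[
G_0=34\rho+\Phi,\qquad G_j(u,x)=G_{j-1}(u,x)+\lambda_j\ip{\sigma_ju+\nu_j}{x-y_j}.
\]
Because $G_j-G_0-c_j\ip ux$ is affine, $G_j-32\rho-\Phi$ is convex. In particular, $G_j$ is convex and grows superlinearly. At step $j$, write $G=G_{j-1}$ and let $\xi_0=(u_0,x_0)$ minimize $G$. Obtain $(y_j,\nu_j)$ by calling $f_{(j)}$ with the superlinear convex surrogate
\[
g(x)=\sigma_j\ip{u_0}x+\frac1{2\lambda_j}\min_uG(u,x).
\]

We claim that $G\ge0$ implies $G_j\ge0$. Let $\xi_1=(u_1,y_j)$, where $u_1$ minimizes $G(\cdot,y_j)$. Since $y_j$ minimizes $g+\ip{\nu_j}\cdot$, every $\xi=(u,x)$ satisfies
\[
G(\xi)+2\lambda_j\ip{\sigma_ju_0+\nu_j}{x-y_j}\ge G(\xi_1).
\]
Together with $\lambda_j\le2$, this gives
\begin{equation}\label{eq:half}
G_j(\xi)\ge\tfrac12G(\xi)+\tfrac12G(\xi_1)-2|\ip{u-u_0}{x-y_j}| .
\end{equation}
Consider the parallelogram with vertices $\xi$, $(\xi+\xi_0)/2$, $(\xi+\xi_1)/2$, and $(\xi_0+\xi_1)/2$. By convexity and $G(\xi_0)\le G(\xi_1)$, the average of $G$ over the vertices is at most $\frac12G(\xi)+\frac12G(\xi_1)$. Now apply (\ref{eq:four}) at the center with $h=(\xi-\xi_0)/4$ and $h'=(\xi-\xi_1)/4$. Because $G-32\rho$ is convex and $G$ is nonnegative at the center, the same average is at least $2|\ip{u-u_0}{x-y_j}|$. The right side of (\ref{eq:half}) is therefore nonnegative, as claimed.

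By induction,
\[
0\le G_N(u,x)=G_0(u,x)-\ip u{t_N}+\sum_j\lambda_j\ip{\nu_j}{x-y_j}.
\]
Since $G_0\le35\beta^2$ on the product of the unit balls, (\ref{eq:target}) follows. On $X^d$, the average of $\rho$ over the blocks has the same properties, so the surrogates can be taken to separate the blocks.
\end{proof}

We turn to the lower bound. It uses a resisting oracle \cite{NY} and divides a chain into odd and even parts, as in the Euclidean bound of Woodworth and Srebro \cite{WS}. Here the chain is an arbitrary martingale. Its signs are chosen during the run by rounding to an extreme point, in the manner of Beck and Fiala \cite{BF}. We allow $p=1$ and $q=\infty$ in this proposition.

\begin{proposition}\label{prop:lower}
Let $Z_0,\ldots,Z_T$ be a dyadic martingale in $X$ with $\|Z_T\|_{L^p}\le1$. Let $Q$ be an $X^*$-valued function of its signs with $\|Q\|_{L^q}\le1$. Put
\[
K=\E\Big\langle Q,\sum_{l=1}^T(-1)^l(Z_l-Z_{l-1})\Big\rangle,\qquad
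\Lambda=\max\|Q\|_*\cdot\max\|Z_T\|,\qquad B=N+T .
\]
If $B$ divides $d$, then every deterministic algorithm making $N$ calls on $X^d$ has error at least
\begin{equation}\label{eq:lower}
\frac KB-\frac{4\Lambda B(2^T+N)}d .
\end{equation}
\end{proposition}

\begin{proof}
Let $Q_l=\E[Q\mid\epsilon_1,\ldots,\epsilon_l]$, and write $Z_l-Z_{l-1}=\epsilon_la_l$ and $Q_l-Q_{l-1}=\epsilon_lb_l$. Extend both sequences by keeping them constant for $l\le0$ and for $l\ge T$. Divide the $d$ blocks into $B$ equal groups, labeled by a \emph{delay} $r\in\{1-T,\ldots,N\}$.

\emph{The construction.} We build $x_k\in X^d$ and $u_k\in(X^*)^d$ for $1-T\le k\le N+1$. At time $1-T$, a block with delay $r$ has the values $Z_0$ and $(-1)^rQ_0$ and an empty history of signs. At step $k$, the block is \emph{active} if $1\le k-r\le T$ and it has not been frozen. Each active block $i$ receives a number $\theta_i\in[-1,1]$ and moves by
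\[
x_k(i)-x_{k-1}(i)=\theta_ia_{k-r},\qquad u_k(i)-u_{k-1}(i)=(-1)^r\theta_ib_{k-r},
\]
where $a_{k-r}$ and $b_{k-r}$ are evaluated on its history. If $\theta_i=\pm1$, this sign joins the history. Otherwise the block is frozen for good. Inactive blocks do not move.

We take $\theta$ to be an extreme point of the section of the cube defined by these homogeneous linear equations:
\begin{itemize}
\item[(i)] $\theta$ sums to zero over each class of active blocks with the same delay and history,
\item[(ii)] $\ip\nu{x_k-x_{k-1}}=0$ for each $\nu$ returned so far,
\item[(iii)] $\ip{u_k-u_{k-1}}{\hat x}=0$ if $k=N+1$.
\end{itemize}
There are at most $2^T+N$ equations, so at most that many blocks freeze in each of the $B$ steps. The set $C_1$ will be the convex hull of $x_{N+1}$ and the $x_k$ with odd $k\ge0$. The set $C_2$ will be the convex hull of $x_{N+1}$ and the $x_k$ with even $k\ge0$.

\emph{The answers.} Advance to time $0$ before the first call. When a call names the set whose parity differs from the current time, advance by one step. With $k$ the current time, answer the call for the convex hull of
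\[
\{x_l:0\le l\le k,\ l\equiv k\bmod2\}.
\]
By (ii), the returned $\nu$ takes the same value at every later $x_l$ as at $x_k$. It is therefore also normal to the final set at the returned point, and the answer remains valid. After $N$ calls the time is at most $N$. Receive the output $\hat x$, and then advance to time $N+1$.

\emph{The norms.} Choose a block $i$ uniformly at random, and complete its history to $T$ signs. If the block froze with value $\theta_i$, give its next sign mean $\theta_i$. Let all other missing signs be fair and independent. By (i), each sign has mean zero given the delay and the preceding signs. The completed signs are thus fair, independent, and independent of the delay. By construction,
\[
x_k(i)=\E[Z_{k-r}\mid i],\qquad u_k(i)=(-1)^r\E[Q_{k-r}\mid i].
\]
Jensen's inequality gives $\|x_k\|\le1$ and $\|u_k\|_*\le1$. In particular, the common point $x_{N+1}$ lies in the unit ball.

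\emph{The separation.} On a block that never freezes, $Z_{k-r}$ and $Q_{k-r}$ are determined by $i$ for $k\le N+1$. Hence $\ip{u_l}{x_k}$ is within $\eta=2\Lambda B(2^T+N)/d$ of
\[
\E\big[(-1)^r\ip{Q_{l-r}}{Z_{k-r}}\big]=\pi_{\min\{k,l\}},\qquad
\pi_k=\frac1B\sum_r(-1)^r\E\ip Q{Z_{k-r}} .
\]
For $1\le k\le N+1$, the index $k-r$ takes every value from $1$ to $T$. It follows that $\pi_k-\pi_{k-1}=(-1)^kK/B$, so $\pi_k$ depends only on the parity of $k$ for $0\le k\le N+1$.

For $l=N$ and $l=N+1$, the functional $u_l$ is therefore within $\eta$ of $\pi_l$ on the whole set $C_{(l)}$ with the parity of $l$. Thus
\[
\dist(\hat x,C_{(l)})\ge|\ip{u_l}{\hat x}-\pi_l|-\eta .
\]
By (iii), $\ip{u_N}{\hat x}=\ip{u_{N+1}}{\hat x}$. Adding the two inequalities proves (\ref{eq:lower}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply (\ref{eq:guarantee}) on $X^d$ to the two indicator functions, and output $\hat x=\bar y_1$. Propositions~\ref{prop:upper} and~\ref{prop:potential} give the upper bound in (a). Proposition~\ref{prop:surrogate} gives the upper bound in (b), and $e_N\le e_N^{\rm s}$ holds by definition. Proposition~\ref{prop:upper} with the function (\ref{eq:burk}) gives the upper bound in (c).

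By the definition of $\beta$ and duality, the constant $K$ in Proposition~\ref{prop:lower} can be made arbitrarily close to $\beta$. Letting $d\to\infty$ gives $e_N\ge K/(N+T)$ for all $N$. Hence $\liminf_NNe_N\ge\beta$. This completes (a) and, in view of (\ref{eq:sharp}), also (c). The final assertion follows from (a) and (b).
\end{proof}

It remains to analyze the information projections.

\begin{proposition}\label{prop:entropy}
The iteration (\ref{eq:entropy}) produces $\bar y_1\in C_1$ and $\bar y_2\in C_2$ with
\[
\|\bar y_1-\bar y_2\|_1\le\frac{2+28\ln n}{N-1}.
\]
Conversely, there is a constant $c>0$ such that the following holds for large $n$ and $\ln n\le N\le n^{1/5}$. Every deterministic algorithm making $N$ calls or information projections has $\ell_1$ error at least $c(\ln n)/N$ on some pair of intersecting polytopes in the open simplex.
\end{proposition}

\begin{proof}
All the $y_j$ are strictly positive, because each set contains a strictly positive vector and $x\ln x$ has slope $-\infty$ at zero. Induction gives $s_j=t_j-c_jy_j$. Let $\psi(x,s)=\sqrt{x^2+s^2}$, and fix $x\in C_1\cap C_2$. Put
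\[
\Psi_j=\sum_i\psi(y_{ji},s_{ji}),\qquad
L_j=\Psi_j+\gamma_j^t(x-y_j)+28D(x\mid y_j).
\]
The optimality condition for $y_j$ is
\[
\big[28\ln(y_j/y_{j-1})-\gamma_j+\gamma_{j-1}\big]^t(x-y_j)\ge0 .
\]
Combining it with the three-point identity for $D$ yields
\begin{equation}\label{eq:step}
L_j-L_{j-1}\le\Psi_j-\Psi_{j-1}-\gamma_{j-1}^t(y_j-y_{j-1})-28D(y_j\mid y_{j-1}).
\end{equation}

We bound the right side one coordinate at a time. Let $a,b,z$ be the values of that coordinate in $y_{j-2},y_{j-1},y_j$, where $(y_{-1},s_{-1})=(y_0,s_0)$. Write
\[
\delta(a,b)=\frac{|a-b|}{a+b},\qquad\Delta(a,b)=\frac{(a-b)^2}{a+b}.
\]
Nonzero Euclidean vectors satisfy $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/(|v|+|v'|)$ \cite{DW}. Hence, if $|c|\le1$ and $|s-s'|\le|a-b|$, the values of $\psi_x-c\psi_s$ at $(a,s)$ and $(b,s')$ differ by at most $4\delta(a,b)$. Now $\gamma_{j-1}$ is the value of $\psi_x-c_{j-1}\psi_s$ at $(y_{j-2},s_{j-2})$. By convexity of $\psi$, the first three terms on the right of (\ref{eq:step}) contribute at most
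\[
4[\delta(z,b)+\delta(a,b)]\,|z-b| .
\]
From $|z-b|^2\le\Delta(z,b)(2b+|z-b|)$ we get $|z-b|\le\Delta(z,b)+\sqrt{2b\Delta(z,b)}$. Also $\delta(a,b)\le1$ and $b\,\delta(a,b)^2\le\Delta(a,b)$. Therefore
\[
\delta(a,b)|z-b|\le\tfrac32\Delta(z,b)+\Delta(a,b),
\]
and the contribution is at most $10\Delta(z,b)+4\Delta(a,b)$. Since $D(z\mid b)\ge\Delta(z,b)/2$, the coordinate adds at most $4[\Delta(a,b)-\Delta(z,b)]$ to (\ref{eq:step}).

These terms telescope, and $\Delta(a,b)=0$ when $j=1$. Hence $L_N\le L_0\le1+28\ln n$. Finally, $c_N=0$ implies $s_N=t_N$ and $0\le\gamma_N\le1$, so $L_N\ge\|t_N\|_1-1$. This proves the upper bound.

For the converse, apply Proposition~\ref{prop:lower} with $X=\Real$, $p=1$, $T=\lfloor\frac15\log_2n\rfloor$, and
\[
Z_k=\tfrac12+\tfrac12\prod_{l\le k}(1+\epsilon_l).
\]
With probability $2^{-l}$ the first negative sign has index $l$. In that event the alternating sum of the increments has magnitude at least $2^{l-2}$. Taking $Q$ to be the sign of this sum gives $K\ge T/4$ and $\Lambda\le2^T$.

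Let $d$ be the largest multiple of $B$ not exceeding $n$. The vectors $x_k$ have entries at least $1/2$ and average 1. Pad them with ones to length $n$, and pad the $u_k$ with zeros. The argument is unchanged, except that the bound is multiplied by $d/n\ge1/2$. Division by $n$ places the polytopes in the open simplex and converts the averaged norm to the $\ell_1$ norm. The divergence is smooth on these polytopes, so information projections are answered like any other call. In the stated range, (\ref{eq:lower}) is at least $T/(8N)-32n^{-2/5}$, which proves the claim.
\end{proof}

\section{Discussion}

The Euclidean rate of projection methods extends to a norm precisely when the norm controls sign changes of martingale increments. Uniform convexity does not suffice. There are uniformly convex spaces without the UMD property \cite{Pi}, and by Theorem~\ref{thm:main} their finite-dimensional subspaces admit no common dimension-free $O(1/N)$ bound.

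Zigzag majorization departs from ordinary distance majorization in two ways. Its surrogates depend on the accumulated disagreement between the sets. Its guarantee also concerns averages of the iterates, which need not decrease a fixed objective. The fire station example shows that nearest points alone are inadequate in $\ell_1$. We have not determined the best rate attainable from $\ell_p$ nearest points alone when $1<p<\infty$ and $p\ne2$.

Our bounds count calls. The algorithms are explicit for $\ell_p$ norms and for information projections, but the potentials for a general norm are defined variationally and may be expensive to evaluate. An explicit potential for Schatten norms would be useful. The lower bounds concern deterministic algorithms in dimensions that are large compared with $N$. Finally, for a general norm we do not know where the exact constant for surrogate calls lies between $\beta$ and $35\beta^2$.

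\section*{Appendix}

\subsection*{Burkholder's Function}

We verify the properties of (\ref{eq:burk}) used above. The case $p=2$ is immediate. Otherwise, write $W$ for the first expression in (\ref{eq:burk}) and $V$ for the second. Burkholder's elementary inequality \cite{B91} states that $W\ge V$ everywhere, which gives (P3). Both functions are even in each variable, so we compute for $x,s>0$. With $z=x+s$,
\[
W=\alpha(z^p-pxz^{p-1})\quad(p>2),\qquad
W=\alpha\beta(psz^{p-1}-z^p)\quad(p<2).
\]
On the ray $s=\beta x$, both $W$ and $V$ vanish and have gradient $p(\beta x)^{p-1}(-\beta,1)$. The derivative $W_x$ vanishes at $x=0$ when $p>2$, and $W_s$ vanishes at $s=0$ when $p<2$. Hence $U_p$ is continuously differentiable, and it suffices to check (P1) and (P2) on each piece.

The function $V$ is convex in $s$. Its second derivative in the directions $(1,\pm1)$ is $p(p-1)(s^{p-2}-\beta^px^{p-2})$. This is nonpositive where $V$ is used, because there $s^{p-2}\le(\beta x)^{p-2}$.

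The function $W$ is affine in the direction $(1,-1)$. Up to positive factors, its second derivative in the direction $(1,1)$ is $-(p-2)x$ for $p>2$ and $-(2-p)s$ for $p<2$. Likewise, $W_{ss}$ is a positive multiple of $z-(p-2)x$ for $p>2$ and of $z-(2-p)s$ for $p<2$. Both are nonnegative where $W$ is used.

It remains to see that the surrogate calls have answers. By homogeneity, a coordinate of $F_j$ is asymptotic to a positive multiple of $\kappa\operatorname{sgn}(y)|y|^{p-1}$ as $|y|\to\infty$, where
\[
\kappa=-[\partial_xU_p-c_j\partial_sU_p](1,-c_{j-1}).
\]
The formulas above give $\partial_xU_p(1,s)<0$ for $|s|\le1$. The derivative $\partial_sU_p(1,s)$ is odd and nondecreasing in $s$, and $c_jc_{j-1}\le0$. Hence $\kappa>0$. The surrogate therefore grows superlinearly, and its sum with any closed proper convex function attains a minimum.

\end{document}
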